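# Learning CDNF from Rarely Answered or Persistently Noisy Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a membership oracle whose answer at each point is drawn once, independently of all other points, and is more likely to be right than wrong by a margin of at least $\gamma$. This includes incomplete oracles that answer with probability $\gamma$, and persistent noise of rate $(1-\gamma)/2$. Examples and counterexamples are correctly labeled, and hypotheses are circuits.

We give a black-box conversion, with polynomial overhead, of PAC algorithms that need perfect membership queries into algorithms that need only this oracle. It applies when the original algorithm learns every restriction of the target to a fixed prefix, and each prefix–suffix matrix of the target is covered by polynomially many monochromatic rectangles. In particular, functions of $n$ variables with a DNF and a CNF of total size $t$ (CDNF) are PAC learnable under every distribution in time polynomial in $n$, $t$, $1/\gamma$ and $1/\varepsilon$. We also learn CDNF exactly, against adversarial counterexamples, in time

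$$(nt/\gamma)^{O(\log\log (nt/\gamma))}.$$

## 1. Introduction

Most query learning algorithms depend on the answers at a few particular points, and fail if those answers are missing or wrong. Repeating a query does not help when the faults are persistent. Bshouty and Eiron (2002) showed that Monotone DNF can nevertheless be learned when only an inverse polynomial fraction of the queries is answered. They asked which other algorithms can be adapted to such a teacher, and in particular whether decision trees can be learned.

We give a general answer in the PAC model. If the target has a small cover by monochromatic rectangles, then *any* algorithm that learns its restrictions can be adapted, even to a teacher that is wrong almost as often as it is right. The main application is CDNF, the class learned from a perfect teacher by Bshouty (1995). It contains all small decision trees, as well as functions whose decision trees have superpolynomial size (Jukna et al. 1999).

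In the exact model we learn CDNF in polynomial time when counterexamples come from a fixed distribution with no probability below $2^{-\mathrm{poly}(n)}$. Against adversarial counterexamples we fall short of polynomial time by a $\log\log$ factor in the exponent.

Our starting point is an observation of Bshouty and Eiron: two points of the same term can be combined into a third point of that term. In a large set of points, most points share a term or a clause with many others, so their labels are reflected in the answers at many combined points. We show that a semidefinite program recovers almost all of these labels. It guarantees nothing about any one point, so the remaining work is to organize learning so that no one point matters.

Section 2 gives the definitions and earlier work, and Section 3 states the results. Section 4 shows how to label a large set. Section 5 presents the general conversion and Section 6 the exact algorithm. Open problems appear in Section 7.

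## 2. Preliminaries

### 2.1 Exact and PAC Learning

The target is a function $f:\{0,1\}^n\to\{0,1\}$, and hypotheses are Boolean circuits. A *perfect membership query* at $x$ returns $f(x)$. An *equivalence query* $\mathrm{EQ}(h)$ returns YES if $h\equiv f$, and otherwise a point where $h$ and $f$ differ. Such a counterexample is *positive* or *negative* according to its value under $f$. An exact learner must obtain YES with probability at least $1-\delta$.

A PAC learner receives independent examples $(x,f(x))$, with $x$ drawn from an arbitrary unknown distribution $D$. With probability at least $1-\delta$ it must output $h$ with $D(h\ne f)\le\varepsilon$.

### 2.2 Weak Teachers

A *$\gamma$-teacher* for $f$ is a random table $g:\{0,1\}^n\to\{-1,0,1\}$ with independent entries such that

$$(2f(x)-1)\,\mathbb E\,g(x)\ge\gamma\qquad\text{for all }x .$$

The table is drawn once, and a query at $x$ returns $g(x)$. The three values mean "no", "I don't know" and "yes". Write $\bar g(x)=\mathbb E\,g(x)$ and $e=g-\bar g$.

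The incomplete oracle of Angluin and Slonim (1994) with failure probability $p$ is a $(1-p)$-teacher. Persistent classification noise of rate $\nu$ (Goldman et al. 1993) gives a $(1-2\nu)$-teacher. Our definition also allows both kinds of fault together, at unknown rates that vary from point to point. The equivalence oracle may know the whole table and the history of the run.

### 2.3 CDNF and Cover Width

A function has *CDNF size* at most $t$ if it has a DNF and a CNF with at most $t$ terms and clauses in total. Equivalently, $\{0,1\}^n$ is a union of at most $t$ subcubes on each of which $f$ is constant.

More generally, $f$ has *cover width* at most $t$ if, for each $0\le i\le n$, the set $\{0,1\}^i\times\{0,1\}^{n-i}$ is a union of at most $t$ product sets, called *rectangles*, on each of which $f(uv)$ is constant. Cover width is at most CDNF size. On words of length $n$, a DFA with $t$ states has cover width at most $2t$.

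For a word $u$ of length $i\le n$, the *prefix restriction* $f_u$ is defined by $f_u(x)=f(ux_{i+1}\cdots x_n)$. Its CDNF size is at most that of $f$.

### 2.4 Previous Results

We use the following theorem, together with the standard replacement of equivalence queries by random examples (Angluin 1988).

**Theorem 1** *(Bshouty 1995; Angluin 1987) Functions of CDNF size $t$, and $t$-state DFAs on words of length $n$, are exactly learnable from equivalence queries and perfect membership queries in time polynomial in $n$ and $t$.*

Besides Monotone DNF, DFAs are known to be exactly learnable with an incomplete oracle (Bshouty and Owshanko 2001). Under the uniform distribution, persistent noise has been handled for DFAs by Ron and Rubinfeld (1995) and for DNF by Jackson et al. (1999). Khmelnitsky et al. (2022) study noisy automata learning experimentally. We know of no published polynomial-time algorithm for CDNF under arbitrary distributions with either persistent noise or an inverse polynomial answer probability.

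Angluin et al. (1997) and Bisht et al. (2008) allow adversarial faults, in time polynomial in their total number. A weak teacher may have exponentially many faults, so these results do not apply. We borrow from Bisht et al. the idea of running separate copies of a learner on disjoint subcubes.

Some restriction on the class is necessary. Simon (2004) and Feldman et al. (2007) separate incomplete from perfect membership queries, the latter under cryptographic assumptions.

## 3. Statement of Main Results

The learner is given the bounds $t$ and $\gamma$. Throughout, let

$$\Lambda=16+\frac{nt}{\gamma}\ln\frac3\delta .$$

**Theorem 2** *Let $\mathcal A$ PAC learn a class $\mathcal C$ from examples and perfect membership queries, within a known time bound $Q(\varepsilon)$ when its error and failure parameters are both $\varepsilon$. There is an algorithm that uses $\mathcal A$ as a black box and PAC learns, from examples and a $\gamma$-teacher, every function of cover width at most $t$ whose prefix restrictions all lie in $\mathcal C$. Its running time is polynomial in $\Lambda$, $1/\varepsilon$ and $Q(\varepsilon/32)$.*

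Theorems 1 and 2 give:

**Corollary 3** *Functions of CDNF size $t$, and $t$-state DFAs on words of length $n$, are PAC learnable under every distribution from examples and a $\gamma$-teacher in time polynomial in $\Lambda$ and $1/\varepsilon$.*

A boosting argument then gives exact learning in the random counterexample model of Angluin and Dohrn (2017).

**Corollary 4** *Suppose that counterexamples are drawn from a fixed unknown distribution $D$ conditioned on the error set, and that $D(x)\ge2^{-\ell}$ for all $x$, with $\ell$ known. Then the classes of Corollary 3 are exactly learnable with a $\gamma$-teacher in time polynomial in $\Lambda$ and $\ell$.*

Our second theorem assumes nothing about the counterexamples.

**Theorem 5** *Functions of CDNF size $t$ are exactly learnable from a $\gamma$-teacher and an arbitrary equivalence oracle, with probability at least $1-\delta$, in time $\Lambda^{O(\log\log\Lambda)}$.*

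## 4. An Algorithm for Labeling a Large Set

Algorithm Decode (Figure 1) receives a set of at most $m$ points and mislabels at most $\eta m$ of them. It cuts each point into a prefix and a suffix, neither of which is shared by many other points. It then queries the words obtained by exchanging suffixes, and looks for a labeling under which the points form few clusters that agree with the answers. The relaxation resembles the theta function of Lovász (1979). Its tolerance of varying noise rates is in the spirit of Feige and Kilian (2001).

In this section $f$ has cover width at most $t$. For $\eta,\delta\in(0,1)$ set

$$\theta=\frac{\eta\gamma}{96nt^2},\qquad \rho=\frac{\theta^4}{8},\qquad k=\left\lceil\frac{20(n+\ln(1/\delta))}{\rho^2}\right\rceil,\qquad m_0(\eta,\delta)=\left\lceil\frac{4nk^2}{\eta}\right\rceil .$$

We assume $m\ge m_0(\eta,\delta)$, so that $m\ge k$ and $\theta m\ge1$. The symbol $\circ$ denotes the entrywise product of matrices, $\langle\cdot,\cdot\rangle$ their entrywise inner product, and $\|\cdot\|$ the spectral norm.

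---

**Algorithm Decode**$(X,m,\eta)$, where $|X|\le m$:

1. Call a prefix (suffix) *heavy* if more than $m/k$ points of $X$ begin (end) with it.
2. Write each $x\in X$ as $u_xv_x$, where $u_x$ is its shortest prefix that is not heavy. If $v_x$ is heavy, discard $x$ and label it arbitrarily. Otherwise put $x$ in the group $X_i$ with $i=|u_x|$.
3. For each group $X_i$:

   (a) For $x,y\in X_i$, let $G_{xy}=\tfrac12\big(g(u_xv_y)+g(u_yv_x)\big)$.

   (b) Find vectors $p^+,p^-$ with $p^++p^-=\mathbf 1$ and symmetric matrices $K^+,K^-,L^+,L^-$, all indexed by $X_i$ and with entries in $[0,1]$, such that for both signs $\sigma$,

   $$K^\sigma+I\succeq\tfrac1t\,p^\sigma(p^\sigma)^{\mathsf T},\tag{1}$$

   $$\sigma\,K^\sigma\circ G+(\theta m+1)I\succeq L^\sigma .\tag{2}$$

   (c) Label $x$ with $1$ if $p^+_x\ge1/2$, and with $0$ otherwise.

**Figure 1:** Decode. If Step 3b finds no solution, the labels are arbitrary.

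---

Call $g$ *good* (for $\eta,\delta$) if for every $i$, and all $\alpha:\{0,1\}^i\to[-1,1]$ and $\beta:\{0,1\}^{n-i}\to[-1,1]$ of $\ell_1$ norm at most $k$,

$$\Big|\sum_{u,v}\alpha(u)\beta(v)e(uv)\Big|\le\rho k^2 .$$

The next lemma is the usual argument that a random function is a two-source extractor (Chor and Goldreich 1988).

**Lemma 6** *The table $g$ is good with probability at least $1-\delta$.*

**Proof** By bilinearity it suffices to consider extreme points $\alpha,\beta$. These have entries in $\{0,\pm1\}$, at most $k$ of them nonzero, so there are at most $2^{(n+2)k}$ choices for each. For a fixed pair, the sum has at most $k^2$ independent terms of mean zero, each confined to an interval of length 2. Hoeffding's inequality and a union bound give a failure probability of at most

$$2(n+1)\,2^{2(n+2)k}\exp(-\rho^2k^2/2)\le 2(n+1)\,2^{6nk}\exp(-10nk)\,\delta\le\delta.\qquad\blacksquare$$

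For a group $X_i$, define $\bar G$ and $E$ in the same way as $G$, using $\bar g$ and $e$ in place of $g$. Thus $G=\bar G+E$.

**Lemma 7** *At most $\eta m/2$ points are discarded. If $g$ is good, then $\|E\|\le\theta m$ in every group.*

**Proof** No word of length $n$ is heavy, since $m\ge k$. Hence $u_x$ exists, and it is nonempty if $x$ is discarded. A discarded point therefore consists of a heavy prefix, one bit, and a heavy suffix. There are fewer than $k$ heavy prefixes and fewer than $k$ heavy suffixes of each length. So at most $2nk^2\le\eta m/2$ points are discarded.

Let $F_{xy}=e(u_xv_y)$ for $x,y\in X_i$, so that $E=(F+F^{\mathsf T})/2$. Given $a,b\in[-1,1]^{X_i}$, put

$$\alpha(u)=\frac km\sum_{x:\,u_x=u}a_x,\qquad\beta(v)=\frac km\sum_{y:\,v_y=v}b_y .$$

No prefix or suffix used in the group is heavy, so these functions take values in $[-1,1]$. Their $\ell_1$ norms are at most $k$. Hence $|a^{\mathsf T}Fb|\le(m/k)^2\rho k^2=\rho m^2$. Since the entries of $F$ lie in $[-2,2]$,

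$$\|F\|^4\le\operatorname{tr}\big((FF^{\mathsf T})^2\big)=\sum_{x',y'}F_{x'y'}\sum_{x,y}F_{xy'}F_{xy}F_{x'y}\le 2m^2\cdot4\rho m^2=(\theta m)^4.\qquad\blacksquare$$

**Lemma 8** *If $\|E\|\le\theta m$, then Step 3b finds a solution in polynomial time, and every solution mislabels at most $24t^2\theta m/\gamma$ points of the group.*

**Proof** Fix a cover by at most $t$ rectangles at position $i$. The *sign* of a rectangle is the value of $2f-1$ on it. If $x$ and $y$ lie in a rectangle of sign $\sigma$, then so do $u_xv_y$ and $u_yv_x$. Therefore $\sigma\bar G_{xy}\ge\gamma$.

*Feasibility.* Assign each point to one rectangle containing it. Let $z_R$ be the indicator vector of the points assigned to $R$. Summing over the rectangles of sign $\sigma$, put

$$p^\sigma=\sum_Rz_R,\qquad K^\sigma=\sum_Rz_Rz_R^{\mathsf T},\qquad L^\sigma=\sigma K^\sigma\circ\bar G .$$

All entries lie in $[0,1]$. By Cauchy–Schwarz, $K^\sigma\succeq p^\sigma(p^\sigma)^{\mathsf T}/t$. The matrix $\sigma K^\sigma\circ G-L^\sigma=\sigma K^\sigma\circ E$ is block diagonal, and its nonzero blocks are principal submatrices of $\sigma E$. Its norm is thus at most $\theta m$. So (1) and (2) both hold with a slack of $I$.

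Take $p^+,K^\pm,L^\pm$ as the variables. Changing each by at most $1/(3m)$ within $[0,1]$ changes each entry of the difference of the two sides of (1) or (2) by at most $1/m$. The slack absorbs this change. Hence the feasible set lies in the unit cube and contains a cube of side $1/(3m)$. After taking a Schur complement in (1), it is defined by rational linear matrix inequalities. The ellipsoid method therefore finds a feasible point in polynomial time (Grötschel et al. 1988).

*Accuracy.* Take any solution and a rectangle of sign $-\sigma$. Suppose that it contains $s>0$ mislabeled points, and restrict all vectors and matrices to these points. Each has $p^\sigma_x\ge1/2$, so (1) gives $\mathbf 1^{\mathsf T}K^\sigma\mathbf 1\ge s^2/(4t)-s$. Since $K^\sigma\ge0$ and $\sigma\bar G\le-\gamma$ entrywise,

$$\sigma\langle K^\sigma,\bar G\rangle\le-\gamma\Big(\frac{s^2}{4t}-s\Big).$$

The matrix $K^\sigma+I$ is positive semidefinite with trace at most $2s$. Hence

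$$|\langle K^\sigma,E\rangle|\le|\langle K^\sigma+I,E\rangle|+|\operatorname{tr}E|\le3s\theta m .$$

Evaluating (2) on $\mathbf 1$, and using that $L^\sigma$ has nonnegative entries, we obtain

$$0\le-\gamma\Big(\frac{s^2}{4t}-s\Big)+3s\theta m+(\theta m+1)s .$$

Thus $\gamma s/(4t)\le4\theta m+2\le6\theta m$. Summing over the at most $t$ rectangles gives the bound. ∎

There are at most $n+1\le2n$ groups, and $48nt^2\theta m/\gamma=\eta m/2$. Lemmas 6, 7 and 8 therefore give:

**Lemma 9** *With probability at least $1-\delta$ over $g$, the following holds simultaneously for all $m\ge m_0(\eta,\delta)$ and all sets $X$ of at most $m$ points: Decode$(X,m,\eta)$ mislabels at most $\eta m$ points. Its running time is polynomial in $m$.*

Because the guarantee covers all sets at once, $X$ may depend on $g$ in any way.

## 5. A Conversion for PAC Algorithms

Algorithm Convert (Figure 2) divides the domain into many cells of small probability and runs one copy of $\mathcal A$ in each. Queries from different copies are distinct points, so they can be decoded together. A wrong label then damages only one cell.

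Put

$$\alpha=\frac\varepsilon4,\quad Q=Q(\alpha/8),\quad\lambda=\Big\lceil n+1+\ln\frac4\alpha\Big\rceil,\quad\eta=\frac{\alpha}{4Qn\lambda},\quad s=m_0(\eta,\delta/2),\quad m=ns .$$

---

**Algorithm Convert:**

1. Draw $s$ examples. For each minimal word $u$ of length at most $n$ that is a prefix of none of them, form a *cell* consisting of all points that begin with $u$.
2. Draw $\lceil4mQ/\alpha\rceil$ more examples. In each cell $u$ that receives at least $Q$ of them, start a copy of $\mathcal A$ with target $f_u$ on the first $Q$.
3. Run the copies in rounds, allowing each copy $Q$ steps in total. In each round:

   (a) Advance every unfinished copy to its next membership query.

   (b) Replace the query $x$ of cell $u$ by $ux_{|u|+1}\cdots x_n$.

   (c) Answer all these queries with one call to Decode$(\cdot,m,\eta)$.
4. Output the hypothesis that uses the known labels on the points of Step 1, and the output of each copy on its cell. Use $0$ where there is no valid output.

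**Figure 2:** Convert.

---

**Lemma 10** *For every good table $g$ and every distribution $D$, the expected error of Convert is at most $\alpha$.*

**Proof** There are at most $ns=m$ cells. Together with the points of Step 1 they partition the domain. We bound four contributions to the error by $\alpha/4$ each.

*Large cells.* A prefix of probability more than $\lambda/s$ is missed in Step 1 with probability at most $\exp(-\lambda)$. So some cell has probability more than $\lambda/s$ with probability at most $2^{n+1}\exp(-\lambda)\le\alpha/4$.

*Cells without a copy.* Add an independent test point to the examples of Step 2. If its cell has no copy, then that cell contains at most $Q$ points of the enlarged sample. At most $mQ$ points of the sample lie in such cells. By symmetry, the test point is one of them with probability at most $\alpha/4$.

*Errors of $\mathcal A$.* Consider the ideal execution with the same examples and coins, but with correct answers to all queries. Condition on Step 1 and on the cell of each example of Step 2. The examples of each copy are then independent draws from $D$ conditioned on its cell, where $f_u=f$. Each ideal copy has expected conditional error at most $\alpha/8+\alpha/8$. Together they contribute at most $\alpha/4$.

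*Wrong answers.* A real copy agrees with its ideal copy unless it receives a wrong answer. The queries of a round lie in different cells, so by Lemma 9 at most $\eta m$ copies receive a wrong answer in that round. There are at most $Q$ rounds. If no cell is large, the affected cells have total probability at most $Q\eta m\lambda/s=\alpha/4$. ∎

**Proof of Theorem 2** The table is good with probability at least $1-\delta/2$. Fix a good table. By Markov's inequality, a run of Convert has error at most $\varepsilon/2$ with probability at least $1/2$, and different runs are independent. Make $O(\log(2/\delta))$ runs and estimate each error to within $\varepsilon/4$ on fresh examples. With probability at least $1-\delta/2$, the hypothesis with the smallest estimate has error at most $\varepsilon$. ∎

The next proof follows the filtering idea of Schapire (1990). See Bshouty and Gavinsky (2002) for related reductions.

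**Proof of Corollary 4** We stop whenever a query returns YES. Let $h$ have error set $Z$, with $\mu=D(Z)\ge2^{-\ell}$. We show how to halve $\mu$. Put $\beta=1/(8(\ell+2))$ and $R_0=\{0,1\}^n$.

Given $R_j$, the hypothesis obtained by flipping $h$ on $R_j$ has error set $R_j\triangle Z$. Equivalence queries therefore supply labeled examples from $D$ conditioned on $Z$, and from $D$ conditioned on $R_j\triangle Z$. Apply Corollary 3 to their equal mixture, obtaining $h'$ with error at most $\beta$ under each. Set $R_{j+1}=R_j\cap\{h'\ne h\}$.

The hypothesis $h'$ errs on every point of $Z$ removed in this step, and on every point of $R_{j+1}\setminus Z$. Writing $d_j=D(R_j\triangle Z)$, we get, for $j\le\ell+1$,

$$d_{j+1}\le\beta d_j+(j+1)\beta\mu\le d_j/2+\mu/8 .$$

So $d_{\ell+2}\le2^{-\ell-2}+\mu/4\le\mu/2$.

After $\ell+1$ halvings the error is below $2^{-\ell}$, and hence zero. There are $O(\ell^2)$ calls to the PAC learner, each of which adds polynomially many gates to the circuit. Give each call failure parameter $\delta/O(\ell^2)$. The distributions depend on $g$, but this is harmless because Lemma 10 holds for all distributions once $g$ is good. ∎

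## 6. An Algorithm for Exact Learning of CDNF

An adversarial equivalence oracle can put all its counterexamples in one cell, so Theorem 5 needs a different algorithm.

Fix a cover of the domain by at most $t$ subcubes on which $f$ is constant, and call them *0-cubes* and *1-cubes*. Let $[a,x]$ denote the smallest subcube containing $a$ and $x$. As in Bshouty (1995), we keep a set $A$ of negative points and a set $V$ of points believed to be positive. We predict

$$h(x)=1\iff V\cap[a,x]\ne\emptyset\ \text{ for every }a\in A.\tag{3}$$

With a perfect teacher, one walks a positive counterexample toward $a$ until it is the point of its 1-cube nearest to $a$. We can only move many distinct points at once, and most of them stop within logarithmic distance of that nearest point. The points in the remaining gap wait in queues until there are enough of them to decode. The adversary can exploit this delay, but only while an entire gap is waiting. A doubling argument bounds how often that happens.

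We use the following parameters, with logarithms to base 2:

$$S=4t+\lceil8\ln(3/\delta)\rceil,\qquad\eta_1=\frac1{900n^2S},\qquad B_1=m_0(\eta_1,\delta/3),$$

$$r=\lceil8\log(2B_1)\rceil,\qquad U=B_12^r,\qquad\eta_2=\frac1{20SB_1U(n+1)},\qquad B_2=m_0(\eta_2,\delta/3),$$

$$H=(n+1)B_2+U,\qquad M=St(n+1)\big((n+1)H\big)^{\lceil\log r\rceil},\qquad\Phi=8M .$$

The numbers $S,B_1,U,B_2,H$ are polynomial in $\Lambda$, and $r=O(\log\Lambda)$. Hence $\Phi=\Lambda^{O(\log\log\Lambda)}$. In Lemmas 11–14 we assume that the conclusion of Lemma 9 holds for both $\eta_1$ and $\eta_2$.

A *lower neighbor* of $w$ with respect to $a$ is obtained by flipping one coordinate in which $w$ differs from $a$. The algorithm appears in Figures 3 and 4.

---

**Procedure Descend**$(a;x_1,\dots,x_{B_1})$, for distinct positive points $x_j$:

1. Place a token on each $x_j$.
2. Repeat the following round until fewer than $B_1/8$ tokens move in a round:

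   (a) Label all lower neighbors of all tokens by Decode$(\cdot,nB_1,\eta_1)$.

   (b) Consider each token once. Move it to a currently unoccupied lower neighbor labeled 1, if there is one.
3. For each position $w$ of a token that did not move in the last round, let $F(w)$ be the set of coordinates leading to lower neighbors labeled 1 in that round.
4. Return those $w$ with $|F(w)|\le r$. With each, return the set $\mathrm{Cube}(w)$ of points obtained from $w$ by flipping a subset of $F(w)$.

**Procedure Touch**$(Y)$, which uses counters $c(y)$ and queues $Z_0,\dots,Z_n$:

1. For each $y\in Y$, increase $c(y)$ by one. If now $c(y)=2^j$, add $y$ to $Z_j$.
2. While some $Z_j$ has at least $B_2$ points, remove $B_2$ of them, label them by Decode$(\cdot,B_2,\eta_2)$, and record the results as their *level-$j$ labels*.

If $2^j\le c(y)<2^{j+1}$ and $y$ has a level-$j$ label, this is its *current label*. Otherwise $y$ has no current label.

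**Figure 3:** The two subroutines.

---

**Algorithm LearnCDNF:**

1. $A\leftarrow\emptyset$.
2. Repeat the following *epoch* at most $S$ times:

   (a) Set $W\leftarrow\emptyset$, set all counters to zero, and clear all queues and labels.

   (b) Perform $\Phi$ phases.

   (c) Add to $A$ a uniformly random negative counterexample from this epoch, if there is one.

**One phase:**

1. Let $V$ consist of $W$ and all points whose current label is 1.
2. Ask equivalence queries with hypothesis (3), corrected on all counterexamples received so far. Halt on YES. Assign each positive counterexample $x$ to some $a\in A$ with $V\cap[a,x]=\emptyset$. Continue until one of the following occurs.
3. *Negative phase:* a negative counterexample $x$ arrives. For each $a\in A$ choose $y_a\in V\cap[a,x]$. Let $Y=\{y_a:a\in A\}$. Remove the points of $Y$ from $W$ and call Touch$(Y)$.
4. *Positive phase:* $B_1$ counterexamples of this phase have been assigned to the same $a$. Run Descend on them and add the returned points to $W$. Call Touch$(Y)$, where $Y$ is the union of their cubes.

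**Figure 4:** LearnCDNF.

---

No counterexample is repeated. Hence there are at most $2^n$ phases, and the $n+1$ queues suffice. In every phase $|A|<S$ and $|Y|\le U$.

Call a point $w$ returned by Descend *sound* if $f(w)=1$ and all its positive lower neighbors were labeled 1 in the last round.

**Lemma 11** *Descend returns at most $B_1/(100S)$ negative points and at least $B_1/2$ sound points.*

**Proof** Each token moves at most $n$ times, so there are at most $8n+1\le9n$ rounds. In each round at most $\eta_1nB_1$ points are mislabeled, and the tokens that move land on distinct points. A token can end on a negative point only by moving onto a mislabeled one. So at most $9n^2\eta_1B_1=B_1/(100S)$ tokens end on negative points.

In the last round more than $7B_1/8$ tokens stay in place. Every lower neighbor labeled 1 of such a token was occupied at some time during that round. At most $2B_1$ points are occupied during a round. A set of $q$ vertices of the hypercube spans at most $(q/2)\log q$ edges (Hart 1976). Hence $\sum_w|F(w)|\le B_1\log(2B_1)$, and at most $B_1/8$ of these tokens have $|F(w)|>r$.

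Finally, at most $n\cdot\eta_1nB_1\le B_1/900$ of them have a mislabeled lower neighbor. The number of sound points is therefore at least

$$\Big(\frac78-\frac18-\frac1{100}-\frac1{900}\Big)B_1\ge\frac{B_1}2.\qquad\blacksquare$$

Now fix an epoch in which all $\Phi$ phases are completed. Call a phase *dirty* if some point of its set $Y$ has a wrong current label at the start of the phase, and *clean* otherwise. Call a point *open* in a phase if it is in some queue just after Step 1 of Touch.

**Lemma 12** *At most $\Phi/(20SB_1)$ phases are dirty. At most $H$ points are open in any phase. The phases in which a given point is open form a union of at most $n+1$ intervals.*

**Proof** The counters sum to at most $U\Phi$, so at most $U\Phi/2^j$ points enter $Z_j$. Only full batches are decoded, so at most $\eta_2U\Phi/2^j$ level-$j$ labels are wrong. A point is touched at most $2^j$ times while its level-$j$ label is current. Summing over $j$, at most $(n+1)\eta_2U\Phi=\Phi/(20SB_1)$ phases are dirty.

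Each queue has fewer than $B_2$ points at the start of a phase, and at most $U$ points are added in total. This gives the second claim. The third holds because a point enters each queue at most once. ∎

The next lemma is the only source of superpolynomial cost.

**Lemma 13** *At most $M$ distinct points are returned as sound points in clean positive phases.*

**Proof** Fix $a\in A$ and a 1-cube $T$. Identify each point of $T$ with the set of free coordinates of $T$ in which it differs from $a$.

Suppose that $w\in T$ is returned as a sound point in a clean positive phase that uses $a$. Flipping a coordinate of the set $w$ gives a lower neighbor in $T$, which is positive. So the set $w$ is contained in $F(w)$. It has size at most $r$, and all its subsets represent positive points of $\mathrm{Cube}(w)$.

We claim that each such subset $y$ is open in this phase. The token of $w$ started at a counterexample $x$ with $V\cap[a,x]=\emptyset$, and $\mathrm{Cube}(w)\subseteq[a,x]$. So $y$ does not have current label 1. It does not have current label 0 either, since the phase is clean. Thus either $y$ is already in a queue, or $c(y)=0$ and $y$ now enters $Z_0$. This proves the claim.

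Let $\mathcal D$ be the family of all subsets of all such $w$ in the epoch. Let $d_q$ be the number of its members of size at most $q$. Clearly $d_1\le n+1$. By the claim, every member of size at most $2q$ is the union of two members of size at most $q$ that are open in a common phase.

We count these pairs. If two intervals of phases intersect, then the first phase of one of them lies in both. A pair is therefore specified by one member, one of its at most $n+1$ intervals, and one of the at most $H$ points open in the first phase of that interval. Consequently

$$d_{2q}\le(n+1)H\,d_q,\qquad\text{and so}\qquad|\mathcal D|=d_r\le(n+1)\big((n+1)H\big)^{\lceil\log r\rceil}.$$

Every sound point lies in some 1-cube. Summing over the at most $St$ pairs $(a,T)$ gives $M$. ∎

Call a negative counterexample *old* if it lies in a 0-cube that contains a point of $A$.

**Lemma 14** *A completed epoch has at least one negative counterexample, and at most half of its negative counterexamples are old.*

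**Proof** Let there be $P$ positive and $N$ negative phases, so that $P+N=\Phi$. Put $\zeta=1/(20SB_1)$.

Points returned by Descend lie outside $V$, and hence outside $W$. By Lemmas 11 and 12, the clean positive phases make at least $(P-\zeta\Phi)B_1/2$ insertions of sound points into $W$. A point can be inserted again only after it has been removed, and there are at most $SN$ removals. Lemma 13 gives

$$(P-\zeta\Phi)B_1/2\le M+SN .$$

Since $2M=\Phi/4$ and $\zeta B_1\le1/20$, it follows that $PB_1\le\Phi/2+2SN$. Then $\Phi=P+N\le\Phi/2+3SN$, so

$$\Phi\le6SN\qquad\text{and}\qquad PB_1\le5SN .$$

In particular $N>0$.

Suppose that $x$ is old, and shares a 0-cube with $a\in A$. Then $f$ is zero on $[a,x]$, so $y_a$ is a negative point of $V$. Either its current label is 1 and the phase is dirty, or the phase removes a negative point from $W$. By Lemma 11, negative points are inserted into $W$ at most $PB_1/(100S)$ times. The number of old counterexamples is therefore at most

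$$\zeta\Phi+\frac{PB_1}{100S}\le\frac{6N}{20}+\frac N{20}<\frac N2.\qquad\blacksquare$$

**Proof of Theorem 5** With probability at least $1-2\delta/3$, the conclusion of Lemma 9 holds for both $\eta_1$ and $\eta_2$. Fix such a table.

By Lemma 14, whatever the history, a completed epoch increases the number of 0-cubes that meet $A$ with probability at least $1/2$. This number can increase at most $t\le S/4$ times. By Hoeffding's inequality, the probability of completing $S$ epochs is at most

$$\Pr[\mathrm{Bin}(S,1/2)\le S/4]\le\exp(-S/8)\le\delta/3 .$$

Otherwise some equivalence query returns YES.

There are at most $S\Phi$ phases. Each makes at most $SB_1$ equivalence queries and polynomially many calls to Decode on sets of polynomial size. We store only the nonzero counters, so the data and the hypotheses have size polynomial in $\Lambda$ and $\Phi$. The total time is $\Lambda^{O(\log\log\Lambda)}$. ∎

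## 7. Conclusion

For classes of polynomial cover width that are closed under prefix restrictions, a teacher with inverse polynomial advantage is as useful for polynomial-time PAC learning as a perfect one. For CDNF, exact learning against an adversary costs at most a further $\log\log$ factor in the exponent. We leave two questions.

1. Is CDNF exactly learnable in polynomial time from a weak teacher and adversarial counterexamples? Our only loss is the factor $(n+1)H$ in each of the $\lceil\log r\rceil$ doublings of Lemma 13.
2. Section 5 uses cover width only through Lemma 9. Which other classes admit such a decoder? Theorem 2 extends to each of them.
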